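\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\TT}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\allowdisplaybreaks
\title{\textbf{A short proof of the parametric rate for estimating
the damping factor of an SPDE in two space dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tonaki, Kaino and Uchida showed that the damping parameter of the $Q$-Wiener
process driving a linear parabolic stochastic partial differential equation (SPDE)
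on the unit square can be estimated at the parametric rate from triple increments
on two nested grids. We give a short and self-contained proof of their theorem.
The mean and the variance of the quadratic variation are controlled by the trace
and the operator norm of one matrix. This matrix is a mixture of Kronecker products
of one-dimensional heat kernel matrices, and both estimates reduce to the
convergence of the same elementary integral.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Damping factor, Gaussian quadratic forms, heat kernel,
linear parabolic SPDEs, method of images, triple increments.
\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$, and let $X$ solve the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t=-A_\theta X_t\,\dd t+\sigma\,\dd W_t^Q,
\qquad
-A_\theta=\theta_2\biggl(\frac{\pd^2}{\pd y^2}+\frac{\pd^2}{\pd z^2}\biggr)
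+\theta_1\frac{\pd}{\pd y}+\eta_1\frac{\pd}{\pd z}+\theta_0,
\end{equation}
on $[0,1]\times D$, with $X_0=\xi$ and $X_t=0$ on $\pd D$.
The coefficients $\theta_0,\theta_1,\eta_1\in\mathbb R$ and $\theta_2,\sigma>0$
are unknown. The spatial smoothness of the $Q$-Wiener process $W^Q$ is governed by
a damping parameter $\alpha\in(0,2)$, which is to be estimated from the values of
$X$ on a space-time grid.

In one space dimension, Bibinger and Trabs \cite{BT} based inference for such
equations on temporal increments, and Hildebrandt and Trabs \cite{HT} on increments
in both time and space. In higher dimensions, Bossert \cite{Bossert} estimated
$\alpha$ from temporal increments. Tonaki, Kaino and Uchida \cite{TKUdamp} compared
the quadratic variations of triple increments on two grids. They proved that the
resulting estimator of $\alpha$ has error $\OO_\PP(1/\sqrt{mN})$ when the number
$m$ of spatial cells and the number $N$ of time steps are of the same order.

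Their proof imports its two main estimates from Tonaki et al.\,\cite{TKUincr}.
One is an expansion of the second moments of the triple increments, with a Bessel
integral as leading coefficient \cite[(4.20)]{TKUincr}. The other bounds the sum of
the covariances of all pairs of squared triple increments
\cite[Lemma 4.11]{TKUincr}. The later version \cite[Theorem 3.1]{TKUunknown} is
proved in the same way, and the small noise variant with overlapping increments in
\cite{TKUsmall} also builds on \cite{TKUincr}. We know of no earlier proof that is
independent of that paper.

The purpose of this note is to prove the theorem of \cite{TKUdamp} directly, for
all $\alpha\in(0,2)$. We first remove the time variable by a matrix inequality for
the Ornstein--Uhlenbeck process, which leaves a single spatial covariance matrix
$C$. The Gamma integral for $\mu^{-\alpha}$ then separates the two space variables,
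so that the trace and the operator norm of $C$ can be read off from one formula for
the heat kernel on an interval. No double Fourier series has to be approximated, no
Bessel function appears, and no decay estimate for the covariance of two triple
increments is needed.

The estimator and the theorem are due to \cite{TKUdamp}, and the individual tools
below are classical. Estimating a smoothness index from quadratic variations at
several scales goes back at least to Istas and Lang \cite{IL}. Mode by mode
computations of temporal increments are used in \cite{BT,HT,TKUincr}, and the
regularity that we need of $\xi$ is that of \cite{TKUincr}. The Gamma integral is
the usual way to express a fractional power through the heat semigroup, see for
example Stinga and Torrea \cite{ST}. Khristenko et al.\,\cite{KSSUW} used the
method of images to compare Whittle--Mat\'ern covariances on a box and on the whole
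space. It is also standard to control a Gaussian variation by the operator norm of
a covariance matrix, see Cont and Das \cite[Section 8.3]{CD} for a recent
application to the heat equation on the line. Our contribution is to combine these
tools so that one computation gives both the bias and the variance.

Section \ref{sec2} recalls the model and states the theorem, and Section \ref{sec3}
contains the proof. Since the estimator is unchanged, we refer to
\cite[Section 3]{TKUdamp} for simulations.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
Put $\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and
$\gamma=(\kappa^2+\eta^2)/4-\theta_0/\theta_2$. For integers $\ell\ge1$, let
\begin{equation*}
e^{(1)}_\ell(y)=\sqrt2\sin(\pi\ell y)\ee^{-\kappa y/2},
\qquad
e^{(2)}_\ell(z)=\sqrt2\sin(\pi\ell z)\ee^{-\eta z/2}.
\end{equation*}
The functions $e_l(y,z)=e^{(1)}_{l_1}(y)e^{(2)}_{l_2}(z)$, indexed by
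$l=(l_1,l_2)$ with $l_1,l_2\ge1$, form an orthonormal basis of
$L^2(D,\ee^{\kappa y+\eta z}\dd y\,\dd z)$. We denote the inner product and the
norm of this space by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Set
\begin{equation*}
\lambda_l=\theta_2\bigl(\pi^2(l_1^2+l_2^2)+\gamma\bigr),
\qquad
\mu_l=\pi^2(l_1^2+l_2^2)+\mu_0,
\end{equation*}
where $\mu_0>-2\pi^2$ is unknown, and assume that $\lambda_{1,1}>0$.
Then $A_\theta e_l=\lambda_le_l$, and both $\lambda_l$ and $\mu_l$ are comparable
to $l_1^2+l_2^2$. The driving process is
\begin{equation*}
W^Q_t=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l,
\end{equation*}
where the $w_l$ are independent standard Wiener processes. The true value of
$\alpha$ is denoted by $\alpha^*\in(0,2)$. With $\xi_l=\langle\xi,e_l\rangle$, the
mild solution of \eqref{spde} is
\begin{equation}\label{mild}
X_t(y,z)=\sum_l\bigl(\ee^{-\lambda_lt}\xi_l+\sigma\mu_l^{-\alpha/2}x_l(t)\bigr)e_l(y,z),
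\qquad
x_l(t)=\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s).
\end{equation}

\subsection{Estimation of the damping parameter $\alpha$}
The assumption on the initial value is the one in \cite{TKUdamp}.
\begin{description}
\item[\textbf{[A1]}]
$\xi$ is non-random, and $\|A_\theta^{3/2}\xi\|^2=\sum_l\lambda_l^3\xi_l^2$ is finite.
\end{description}

Fix $b\in(0,1/2)$. Given an even integer $m_1$ and an integer $N$, put
$m=m_1^2$, $\delta=(1-2b)/m_1$ and $\Delta=1/N$. We use the (spatially thinned)
observations of $X$ on the grid
\begin{equation*}
t_i=i\Delta,\quad y_j=b+j\delta,\quad z_k=b+k\delta,
\qquad 0\le i\le N,\quad 0\le j,k\le m_1.
\end{equation*}
The triple increments and their mean square are
\begin{equation*}
T_{i,j,k}X=\sum_{i',j',k'\in\{0,1\}}(-1)^{i'+j'+k'}X_{t_{i-i'}}(y_{j-j'},z_{k-k'}),
\qquad
V=\frac1{mN}\sum_{i=1}^N\sum_{j,k=1}^{m_1}(T_{i,j,k}X)^2.
\end{equation*}
Let $V'$ be the same mean square on the coarse grid with meshes $\delta'=2\delta$
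and $\Delta'=4\Delta$. This grid has $m'=m/4$ spatial cells and $N'$ time steps,
where $\lfloor N/N'\rfloor=4$. The estimator of \cite{TKUdamp} is
\begin{equation*}
\widehat\alpha=\frac{\log(V'/V)}{\log4}.
\end{equation*}
The ratio $r=\delta/\sqrt\Delta=\delta'/\sqrt{\Delta'}$ is common to the two grids.
In \cite{TKUdamp} it is held constant. We only require that it stay in a compact
subset of $(0,\infty)$, that is, $m=\OO(N)$ and $N=\OO(m)$.

\begin{thm}[Tonaki, Kaino and Uchida \cite{TKUdamp}]\label{th1}
Assume [A1], and let $m,N\to\infty$ with $m=\OO(N)$ and $N=\OO(m)$. Then
\begin{equation*}
\sqrt{mN}(\widehat\alpha-\alpha^*)=\OO_\PP(1).
\end{equation*}
\end{thm}

\begin{rmk}
\
\begin{enumerate}
\item[(1)]
The proof uses only that $\xi$ is non-random and
$\|A_\theta^{(1+\alpha^*)/2}\xi\|<\infty$. It therefore also covers the weaker
assumption of \cite[Theorem 3.1]{TKUunknown}.

\item[(2)]
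The $Q_1$-Wiener process of \cite{TKUincr,TKUunknown}, which has $\lambda_l$ in
place of $\mu_l$, is a special case. Take $\mu_0=\gamma$ and replace $\sigma$ by
$\sigma\theta_2^{-\alpha/2}$.
\end{enumerate}
\end{rmk}

\section{Proofs}\label{sec3}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the associated
operator norm and $\otimes$ for the Kronecker product. Recall that the trace and
the operator norm are multiplicative under $\otimes$. The operator norm of a
symmetric matrix is at most its largest absolute row sum, and that of a positive
semidefinite matrix is at most its trace. The constants implied by $\OO$,
$\lesssim$ and $\asymp$ depend only on the model parameters, $\xi$, $b$ and the
compact range of $r$.

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Write $\alpha$ for $\alpha^*$. In Steps 1--3 we relax $N\Delta=1$ to
$4/5\le N\Delta\le1$, so that the conclusions apply to both grids. Note that
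$m\asymp N\asymp\delta^{-2}$. Define
\begin{equation*}
a^{(1)}_\ell=\bigl(e^{(1)}_\ell(y_j)-e^{(1)}_\ell(y_{j-1})\bigr)_{j=1}^{m_1},
\qquad
a^{(2)}_\ell=\bigl(e^{(2)}_\ell(z_k)-e^{(2)}_\ell(z_{k-1})\bigr)_{k=1}^{m_1},
\end{equation*}
and the positive semidefinite $m\times m$ matrix
\begin{equation}\label{defC}
C=\sigma^2\sum_l\mu_l^{-\alpha}v_l\,a_la_l^\TT,
\qquad
a_l=a^{(1)}_{l_1}\otimes a^{(2)}_{l_2},
\qquad
v_l=\int_0^\Delta\ee^{-\lambda_lu}\dd u.
\end{equation}
Both $\sum_l\lambda_l^{-1-\alpha}$ and $\sum_l\lambda_l^{1+\alpha}\xi_l^2$ are
finite. Hence the series \eqref{defC} converges absolutely, and \eqref{mild}
converges in $L^2(\PP)$ at every point. In particular, $TX=(T_{i,j,k}X)_{i,j,k}$ is
a Gaussian vector, and $V=|TX|^2/(mN)$.

\medskip
\textbf{Step 1:}
We remove the time variable by proving that
\begin{equation}\label{step1}
\EE\bigl[|TX|^2\bigr]=(N+\OO(1))\tr C,
\qquad
\var\bigl[|TX|^2\bigr]\le16\,\|C\|_\op\,\EE\bigl[|TX|^2\bigr].
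\end{equation}
Fix $l$ and put $q=\ee^{-\lambda_l\Delta}$, so that $1-q=\lambda_lv_l$. The vector
$\beta_l=(q^i-q^{i-1})_{i=1}^N$ satisfies
$|\beta_l|^2\le(1-q)^2/(1-q^2)\le\lambda_lv_l$. Let $K_l$ be the covariance matrix
of $(x_l(t_i)-x_l(t_{i-1}))_{i=1}^N$. The variables
$\varepsilon_i=x_l(t_i)-qx_l(t_{i-1})$ are independent with variance
$(1-q^2)/(2\lambda_l)\le v_l$, and
\begin{equation*}
x_l(t_i)-x_l(t_{i-1})=\varepsilon_i-(1-q)\sum_{n=1}^{i-1}q^{n-1}\varepsilon_{i-n}.
\end{equation*}
This is a convolution whose coefficients have absolute sum at most $2$, so that
$\|K_l\|_\op\le4v_l$. The same formula gives
$(K_l)_{ii}=v_l-(q^i-q^{i-1})^2/(2\lambda_l)$, and therefore
$(N-1)v_l\le\tr K_l\le Nv_l$.

By \eqref{mild}, the mean and the covariance matrix of $TX$ are
\begin{equation*}
\beta=\sum_l\xi_l\,\beta_l\otimes a_l,
\qquad
\Sigma=\sigma^2\sum_l\mu_l^{-\alpha}K_l\otimes a_la_l^\TT.
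\end{equation*}
It follows that $(N-1)\tr C\le\tr\Sigma\le N\tr C$. Moreover,
$4I_N\otimes C-\Sigma$ is positive semidefinite, so that
$\|\Sigma\|_\op\le4\|C\|_\op$. The Cauchy--Schwarz inequality and [A1] give
\begin{equation*}
|\beta|^2\le\Bigl(\sum_l|\xi_l|\sqrt{\lambda_lv_l}\,|a_l|\Bigr)^2
\le\Bigl(\sum_l\lambda_l\mu_l^\alpha\xi_l^2\Bigr)
\Bigl(\sum_l\mu_l^{-\alpha}v_l|a_l|^2\Bigr)
\lesssim\tr C.
\end{equation*}
Now \eqref{step1} follows from the moment formulas for a Gaussian vector,
\begin{equation*}
\EE\bigl[|TX|^2\bigr]=\tr\Sigma+|\beta|^2,
\qquad
\var\bigl[|TX|^2\bigr]=2\tr(\Sigma^2)+4\beta^\TT\Sigma\beta
\le4\|\Sigma\|_\op\bigl(\tr\Sigma+|\beta|^2\bigr).
\end{equation*}

\medskip
\textbf{Step 2:}
We turn to one space variable. For $p=1,2$, $\tau>0$ and $d\in\mathbb Z$, set
\begin{gather*}
H_p(\tau)=\delta\sum_{\ell\ge1}\ee^{-\pi^2\ell^2\delta^2\tau}\,
a^{(p)}_\ell\bigl(a^{(p)}_\ell\bigr)^\TT,
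\\
\phi_\tau(x)=\frac{\ee^{-x^2/(4\tau)}}{\sqrt{4\pi\tau}},
\qquad
h_\tau(d)=2\phi_\tau(d)-\phi_\tau(d+1)-\phi_\tau(d-1).
\end{gather*}
In particular,
\begin{equation}\label{h0}
h_\tau(0)=\frac{1-\ee^{-1/(4\tau)}}{\sqrt{\pi\tau}}
\asymp\frac1{\sqrt\tau\,(1+\tau)},\qquad\tau>0.
\end{equation}
Let $c_1$ and $c_2$ be the averages of $\ee^{-\kappa y}$ and $\ee^{-\eta z}$ over
$[b,1-b]$. We claim that, uniformly in $0<\tau\le\delta^{-2}$,
\begin{equation}\label{step2}
\tr H_p(\tau)=m_1c_ph_\tau(0)\bigl\{1+\OO(\delta^2(1+\tau))\bigr\},
\qquad
\|H_p(\tau)\|_\op\lesssim\frac1{\sqrt{\tau(1+\tau)}}.
\end{equation}

By symmetry we may take $p=1$. Put $t=\delta^2\tau\le1$. The $(j,j')$ entry of
$H_1(\tau)$ is $\delta$ times the rectangular increment over
$[y_{j-1},y_j]\times[y_{j'-1},y_{j'}]$ of the function
\begin{equation*}
\sum_{\ell\ge1}\ee^{-\pi^2\ell^2t}e^{(1)}_\ell(y)e^{(1)}_\ell(y')
=\ee^{-\kappa(y+y')/2}\sum_{n\in\mathbb Z}
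\bigl\{\phi_t(y-y'+2n)-\phi_t(y+y'+2n)\bigr\}.
\end{equation*}
This identity is the method of images. It follows from the Fourier expansion
$\sum_n\phi_t(x+2n)=\frac12+\sum_{\ell\ge1}\ee^{-\pi^2\ell^2t}\cos(\pi\ell x)$.

For $y,y'\in[b,1-b]$, every term on the right except $\phi_t(y-y')$ has an argument
$x$ with $|x|\ge2b$. For such $x$, the function $\phi_t$ and its first two
derivatives are $\OO(\ee^{-x^2/8})$ uniformly in $t\le1$. These terms thus add up
to a function with bounded mixed derivative, whose rectangular increments are
$\OO(\delta^2)$. With $\overline y_j=(y_{j-1}+y_j)/2$ and $d=j-j'$, the rectangular
increment of the remaining term $\ee^{-\kappa(y+y')/2}\phi_t(y-y')$ is exactly
\begin{equation*}
\ee^{-\kappa(\overline y_j+\overline y_{j'})/2}
\bigl\{2\cosh(\kappa\delta/2)\phi_t(d\delta)
-\phi_t((d+1)\delta)-\phi_t((d-1)\delta)\bigr\}.
\end{equation*}
Since $\delta\phi_t(\delta x)=\phi_\tau(x)$, we arrive at
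\begin{equation}\label{entry}
H_1(\tau)_{jj'}=\ee^{-\kappa(\overline y_j+\overline y_{j'})/2}h_\tau(j-j')
+\OO\bigl(\delta^2\phi_\tau(j-j')+\delta^3\bigr).
\end{equation}

To get the trace, take $j=j'$. As $\delta\le\tau^{-1/2}$, the error in
\eqref{entry} is $\OO(\delta^2\tau^{-1/2})$, which is
$\OO(\delta^2(1+\tau)h_\tau(0))$ by \eqref{h0}. The midpoint rule gives
$\sum_j\ee^{-\kappa\overline y_j}=m_1(c_1+\OO(\delta^2))$, and the first part of
\eqref{step2} follows.

To get the norm, we sum \eqref{entry} in absolute value along a row. We have
$\sum_d\phi_\tau(d)\le\phi_\tau(0)+\int\phi_\tau\le\tau^{-1/2}+1$. We also have
$h_\tau(d)=-\int(1-|x-d|)_+\phi_\tau''(x)\dd x$, and hence
$\sum_d|h_\tau(d)|\le\int|\phi_\tau''|\lesssim\tau^{-1}$. Using $m_1\delta\le1$ and
$\delta^2\le\min\{1,\tau^{-1}\}$, we obtain
\begin{equation*}
\|H_1(\tau)\|_\op
\lesssim\min\{\tau^{-1/2}+1,\ \tau^{-1}\}+\delta^2(\tau^{-1/2}+1)
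\lesssim\min\{\tau^{-1/2},\tau^{-1}\},
\end{equation*}
which is the second part of \eqref{step2}.

\medskip
\textbf{Step 3:}
We pass to two space variables. On $(0,\infty)\times(0,r^{-2})$, consider the
measure $\dd\nu=\sigma^2\Gamma(\alpha)^{-1}s^{\alpha-1}\dd s\,\dd u$, where
$\Gamma$ is the Gamma function, and put $\tau=s+\theta_2u$. Because $0<\alpha<2$,
\begin{equation}\label{key}
\int\frac{\dd\nu}{\tau(1+\tau)}
\lesssim\int_0^\infty\frac{s^{\alpha-1}}{1+s}
\log\Bigl(1+\frac{\theta_2}{r^2s}\Bigr)\dd s\lesssim1.
\end{equation}
By \eqref{h0} and \eqref{key}, the number $g=c_1c_2\int h_\tau(0)^2\dd\nu$ is
positive and finite. It depends on the grid only through $r$ and is monotone in
$r$, so that $g\asymp1$. We claim that
\begin{equation}\label{step3}
\tr C=m\delta^{2\alpha}\bigl(g+\OO(\delta^2)\bigr),
\qquad
\|C\|_\op\lesssim\delta^{2\alpha}.
\end{equation}

The Gamma integral and the definition of $v_l$ give
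\begin{equation}\label{gamma}
\sigma^2\mu_l^{-\alpha}v_l
=\delta^{2\alpha+2}\int\ee^{-\delta^2(\mu_ls+\lambda_lu)}\dd\nu,
\end{equation}
where $\mu_ls+\lambda_lu=\pi^2l_1^2\tau+\pi^2l_2^2\tau+\mu_0s+\theta_2\gamma u$.
When we insert this in \eqref{defC}, the sums over $l_1$ and $l_2$ separate:
\begin{equation}\label{mixture}
C=\delta^{2\alpha}\int\ee^{-\delta^2(\mu_0s+\theta_2\gamma u)}\,
H_1(\tau)\otimes H_2(\tau)\,\dd\nu.
\end{equation}
The sum and the integral may be interchanged because all terms are positive
semidefinite and $\tr C<\infty$. Write $C=C_0+C_1$, where $C_0$ and $C_1$ are the
contributions to \eqref{mixture} of $\{\tau\le\delta^{-2}\}$ and
$\{\tau>\delta^{-2}\}$, respectively.

For $\tau>\delta^{-2}$, the mean value bound
$|a^{(p)}_\ell|^2\lesssim\ell^2\delta$ yields
$\tr H_p(\tau)\lesssim\delta^2\ee^{-\pi^2\delta^2\tau}$. Thus \eqref{gamma} with
$l=(1,1)$ gives
\begin{equation*}
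\|C_1\|_\op\le\tr C_1
\lesssim\delta^{2\alpha+4}\int\ee^{-\delta^2(\mu_{1,1}s+\lambda_{1,1}u)}\dd\nu
=\delta^2\sigma^2\mu_{1,1}^{-\alpha}v_{1,1}\lesssim\delta^4.
\end{equation*}
This is within both error bounds in \eqref{step3}, since
$\delta^4\le\delta^{2\alpha}\asymp m\delta^{2\alpha+2}$.

For $\tau\le\delta^{-2}$, the exponential in \eqref{mixture} is
$1+\OO(\delta^2\tau)$ and in particular bounded. Hence \eqref{step2} gives
\begin{equation*}
\frac{\|C_0\|_\op}{\delta^{2\alpha}}\lesssim\int\frac{\dd\nu}{\tau(1+\tau)},
\qquad
\biggl|\frac{\tr C_0}{m\delta^{2\alpha}}-g\biggr|
\lesssim\delta^2\int(1+\tau)h_\tau(0)^2\dd\nu.
\end{equation*}
The second bound includes the part of $g$ coming from $\{\tau>\delta^{-2}\}$,
because $1\le\delta^2(1+\tau)$ there. By \eqref{h0} the two integrals are
comparable, and by \eqref{key} they are bounded. This proves \eqref{step3}.

\medskip
\textbf{Step 4:}
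Combining \eqref{step1} and \eqref{step3} with $m\asymp N\asymp\delta^{-2}$, we find
\begin{equation*}
\EE[V]=\delta^{2\alpha}\bigl(g+\OO(\delta^2)\bigr),
\qquad
\var[V]\le\frac{16\|C\|_\op\EE[V]}{mN}\lesssim\delta^{4\alpha+4}.
\end{equation*}
Chebyshev's inequality gives $V=\delta^{2\alpha}(g+\OO_\PP(\delta^2))$. The coarse
grid has the same $r$, and hence the same $g$, so that
$V'=(2\delta)^{2\alpha}(g+\OO_\PP(\delta^2))$. Since $g\asymp1$,
\begin{equation*}
\widehat\alpha-\alpha
=\frac1{\log4}\log\frac{g+\OO_\PP(\delta^2)}{g+\OO_\PP(\delta^2)}
=\OO_\PP(\delta^2)=\OO_\PP\Bigl(\frac1{\sqrt{mN}}\Bigr).
\qedhere
\end{equation*}
\end{proof}

\end{document}
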